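\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\tK}{\tilde K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\begin{document}

\title{\textsf{The Number of Lagrange Multipliers in Constrained Best Approximation with Nonconvex Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The perturbation property describes the best approximation from a set $K=\{x\in\R^n: g_i(x)\le0,\ i=1,\ldots,m\}$ by one Lagrange multiplier per constraint. We determine how far the number of multipliers can be reduced by choosing other, nonconvex, constraints for the same set. Let $K$ be compact and let the $g_i$ be polynomials with linearly independent active gradients. We show that, however large $m$ is, $K$ is defined by $n(n+1)/2$ polynomial inequalities satisfying Abadie's constraint qualification. This number is optimal in every dimension $n\ge2$, already for convex bodies. Both the nonconvexity and the weakness of the qualification are essential. The worst case number is of order $\log m$ if an error bound is required, and no reduction is possible in general under Robinson's qualification or, for $n\ge4$, with convex constraints. With $C^\infty$ constraints the optimal number is $n$. For an individual polytope we identify the least number of polynomial constraints, up to one, as a chromatic number of its face lattice. Finally, every polynomial system with at most $r\ge n$ simultaneously active constraints can be replaced by $O(nr)$ polynomial constraints with the same Karush--Kuhn--Tucker points, and this order is optimal.

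\medskip\noindent\textbf{2020 Mathematics Subject Classification.} 41A29; 90C46; 90C26; 14P10; 52B11.
\end{abstract}

\section{Introduction}

Let $C\subseteq\R^n$ be closed and convex, let $K:=\{x: g_i(x)\le0,\ i=1,\ldots,m\}$, and suppose that $\tK:=C\cap K$ is convex. The perturbation property says that $\bar x\in\tK$ is the best approximation to $x$ from $\tK$ exactly when
\[
\bar x=P_C\Big(x-\sum_{i=1}^m\lambda_i\nabla g_i(\bar x)\Big)\quad\text{for some }\lambda_i\ge0\text{ with }\lambda_ig_i(\bar x)=0 .
\]
It trades the constraint set $K$ for $m$ scalar unknowns; see \cite[Chapter 10]{De}.

The property was first studied for affine and convex constraints \cite{CDW,DLW,LJ}. Following Lasserre's work on convex sets with nonconvex descriptions \cite{La}, it was extended to nonconvex constraints in \cite{CJLM,JM}. Mohebi \cite{Mo} considers tangentially convex constraints and works with Abadie's constraint qualification instead of Robinson's. In all these papers the constraints are given. One may ask what is gained by admitting nonconvex constraints and a weak qualification when we are free to choose the description of $K$.

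Real algebraic geometry suggests that the gain may be in the number of constraints. By the theorem of Br\"ocker and Scheiderer \cite{Sch,BCR}, any finite system of polynomial inequalities $g_i\le0$ in $\R^n$ has the same solution set as a system of $n(n+1)/2$ such inequalities. Gr\"otschel, Henk and Bosse \cite{GH,BGH} studied short descriptions of polytopes, with the aim of applying nonlinear methods to them. It is now known that $n$ polynomials suffice for every polyhedron \cite{AB}, and for every compact set defined by polynomials with linearly independent active gradients \cite{Av,AB}. These results concern the set alone. The descriptions they produce need not admit Lagrange multipliers, even for a square (Example \ref{ex:square}).

In this paper we determine how many constraints are needed if the multipliers are to survive. Let $K$ be compact and defined by $m$ polynomials with linearly independent active gradients. For fixed $n\ge2$ and large $m$, the worst case number of constraints in a shortest description of $K$ is as follows (Theorem \ref{thm:main}).
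\begin{center}
\begin{tabular}{l|ccc}
new constraints & Abadie & error bound & Robinson\\ \hline
polynomial & $n(n+1)/2$ & order $\log m$ & $m$\\
$C^\infty$ & $n$ & $n$ & $n$
\end{tabular}
\end{center}
All lower bounds are attained by convex bodies. For $n\ge4$ there are simple polytopes for which differentiable convex constraints allow no reduction at all. Thus a polynomial perturbation formula whose size depends only on the dimension exists, and it requires both nonconvex constraints and Abadie's qualification in place of Robinson's. We also treat individual polytopes, and arbitrary polynomial systems without compactness or any qualification.

The main step is to translate the polynomial problem into a colouring problem for the pairs formed by an active set and one of its members. In one direction we build a polynomial from each colour class. In the other we use the fact that a polynomial identity propagates along a face, as in the lower bound of \cite{GH}, but we apply it to gradients and combine it with Ramsey's theorem. The colourings themselves are borrowed from distributed computing and group testing (Remark \ref{rem:credit}).

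Section 2 collects definitions and auxiliary results. Short descriptions which preserve the multipliers are constructed in Section 3, and Section 4 contains the lower bounds, with examples. In Section 5 we combine the two and return to best approximation.

\section{Preliminaries}

Throughout, $n\ge2$ and $[m]:=\{1,\ldots,m\}$. For $W\subseteq\R^n$ we write $d(\cdot,W)$ for the distance function, $T_W(x)$ for the contingent cone, and
\[
W^\circ:=\{u:\langle u,w\rangle\le0\ \ \forall\,w\in W\},\qquad N_W(x):=(W-x)^\circ .
\]
If $W$ is non-empty, closed and convex, the best approximation $P_W(x)$ is the unique $\bar x\in W$ with $x-\bar x\in N_W(\bar x)$.

A \emph{system} is a finite list $g=(g_1,\ldots,g_m)$ of $C^1$ functions on $\R^n$. It \emph{defines} the set $K=K_g:=\{x:g_i(x)\le0\ \forall\,i\}$, which we assume to be non-empty. For $x\in K$ put
\[
I(x):=\{i:g_i(x)=0\},\qquad M_g(x):=\Big\{\sum_{i\in I(x)}\lambda_i\nabla g_i(x):\lambda_i\ge0\Big\}.
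\]
Let $\cA$ be the family of the non-empty \emph{active sets} $I(x)$, $x\in K$, and let $r(g):=\max_{x\in K}|I(x)|$. For $I\subseteq[m]$ put
\[
F_I:=\{x\in K:I(x)\supseteq I\},\qquad G_I:=\{x\in K:I(x)=I\},
\]
and abbreviate $F_i:=F_{\{i\}}$, $G_i:=G_{\{i\}}$.

\begin{defi} \textbf{(Constraint Qualifications).} The system $g$ satisfies one of the following qualifications if the stated condition holds at \emph{every} $x\in K$.
\begin{itemize}
\item \emph{Linear independence} (LICQ): the vectors $\nabla g_i(x)$, $i\in I(x)$, are linearly independent.
\item \emph{Robinson, or Mangasarian--Fromovitz} (RCQ): there is $v$ with $\langle\nabla g_i(x),v\rangle<0$ for all $i\in I(x)$.
\item \emph{Error bound} (EB): there is $L>0$ with $d(y,K)\le L\max_i g_i(y)_+$ for all $y$ near $x$, where $a_+:=\max\{a,0\}$.
\item \emph{Abadie} (ACQ): $T_K(x)=M_g(x)^\circ$.
\end{itemize}
\end{defi}

The implications LICQ $\Rightarrow$ RCQ $\Rightarrow$ EB $\Rightarrow$ ACQ are classical; for the second see \cite{Ro}. A \emph{polytope} is always $n$-dimensional and comes with the system consisting of one affine function per facet. This system satisfies RCQ, and it satisfies LICQ exactly when the polytope is simple.

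\begin{defi} \textbf{(Equivalent Systems).} The systems $g$ and $q$ are \emph{equivalent} if $K_q=K_g$ and $M_q(x)=M_g(x)$ for all $x\in K_g$.
\end{defi}

Equivalent systems have the same Karush--Kuhn--Tucker points for every objective function.

\begin{defi} \textbf{(Perturbation Property, Strong CHIP).} Let $C$ be closed and convex, and let $\tK:=C\cap K$ be non-empty and convex. The pair $(C,g)$ has the \emph{perturbation property} if, for all $x\in\R^n$ and $\bar x\in\tK$,
\[
\bar x=P_{\tK}(x)\iff \bar x=P_C(x-u)\ \text{ for some }u\in M_g(\bar x).
\]
The pair $\{C,K\}$ has the \emph{strong conical hull intersection property} (strong CHIP) if $N_{\tK}=N_C+N_K$ on $\tK$.
\end{defi}

\begin{lem}\label{lem:pp}
$(i)$ If $g$ satisfies ACQ and $K_q=K_g$, then $q$ satisfies ACQ if and only if it is equivalent to $g$.

\noindent$(ii)$ If $q$ is equivalent to $g$, then $(C,q)$ has the perturbation property if and only if $(C,g)$ has it.

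\noindent$(iii)$ Let $K$ be convex. Then $(\R^n,g)$ has the perturbation property if and only if $g$ satisfies ACQ. In that case $(C,g)$ has the perturbation property if and only if $\{C,K\}$ has the strong CHIP.
\end{lem}

\begin{proof}
The cone $M_g(x)$ is closed and convex, so ACQ gives $M_g(x)=T_K(x)^\circ$. This yields $(i)$. By the characterization of best approximations, the perturbation property means that $N_{\tK}=N_C+M_g$ on $\tK$, which gives $(ii)$. For convex $K$ the cones $T_K(x)$ and $N_K(x)$ are polar to each other. Hence ACQ means that $M_g=N_K$ on $K$, and $(iii)$ follows.
\end{proof}

\begin{ex}\label{ex:square}
The square $K=[-1,1]^2$ is defined by
\[
q_1=-(1-x_1^2)(1-x_2^2),\qquad q_2=x_1^2+x_2^2-2 .
\]
This is a description of the type constructed in \cite{Av,AB}. The best approximation to $x=(2,1)$ is $\bar x=(1,1)$. Since $M_q(\bar x)=\R_+(1,1)$ does not contain $x-\bar x$, the perturbation property fails.
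\end{ex}

\begin{rem}
In the nonsmooth setting of \cite{Mo}, a system can always be replaced by the single tangentially convex function $\max_ig_i$. This only hides the multipliers in the choice of a subgradient. For this reason we count differentiable constraints.
\end{rem}

We shall use the following known results. Here $\cH^d$ is the $d$-dimensional Hausdorff measure, so that $\cH^0$ is the counting measure.

\begin{thm}\label{thm:known}
$(i)$ {\rm(Br\"ocker--Scheiderer \cite[\S10.4]{BCR})} A set defined by a polynomial system in $\R^n$ is defined by $n(n+1)/2$ polynomials.

\noindent$(ii)$ {\rm(\L ojasiewicz \cite[Corollary 2.6.7]{BCR})} Let $K$ be compact and semialgebraic, and let $w,q$ be polynomials such that $w$ vanishes at the zeros of $q$ in $K$. Then $|w|^N\le L|q|$ on $K$ for some integer $N\ge1$ and some $L>0$.

\noindent$(iii)$ {\rm(Hoffman \cite{Ho})} The distance to the solution set of a consistent finite system of affine equations and inequalities is at most a constant times the largest violation.

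\noindent$(iv)$ {\rm(Eilenberg \cite[2.10.25]{Fe})} If $Y\subseteq\R^n$, $d\ge0$, $\cH^{d+1}(Y)=0$ and $f:\R^n\to\R$ is Lipschitz, then $\cH^d(Y\cap f^{-1}(t))=0$ for almost every $t$.

\noindent$(v)$ {\rm(Bertini \cite[\S6]{Jo})} For all $(g_1,\ldots,g_m)$ in a non-empty Zariski open set of tuples of complex polynomials of degree at most $D\ge1$, the following holds for every non-empty $I\subseteq[m]$. The gradients $\nabla g_i$, $i\in I$, are linearly independent at each point of
\[
V_I:=\{z\in\mathbb C^n:g_i(z)=0\ \ \forall\,i\in I\},
\]
and $V_I$ is irreducible if $|I|<n$.
\end{thm}

\begin{lem}\label{lem:weights}
Let $w_0,\ldots,w_m$ be non-negative $C^1$ functions on $\R^n$, and let $q:=\sum_{i=1}^m w_ig_i-w_0$. Then $q\le0$ on $K$. If $x\in K$ and $q(x)=0$, then $w_0(x)=0$, $w_i(x)=0$ for $i\notin I(x)$, and
\[
\nabla q(x)=\sum_{i\in I(x)}w_i(x)\nabla g_i(x)\in M_g(x).
\]
\end{lem}

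\begin{proof}
All summands of $q$ are non-positive on $K$, so they all vanish at $x$. Now use the product rule and the fact that the gradient of a non-negative function vanishes at its zeros.
\end{proof}

The next lemma turns a description of $K$ near $K$ into a global one. The device is taken from \cite{Av,AB}. We include a proof because we need to control gradients.

\begin{lem}\label{lem:loc}
Let $K$ be compact and semialgebraic, and let $U\supset K$ be open. Let $q$ be a polynomial with $q\le0$ on $K$ whose zero set $Z$ in $K$ is finite. Then there is a polynomial $\tilde q\ge q$ such that $\tilde q>0$ outside $U$, $\tilde q<0$ on $K\setminus Z$, and $\tilde q=0$, $\nabla\tilde q=\nabla q$ on $Z$. In particular, taking $q=-1$, some polynomial is negative on $K$ and positive outside $U$.
\end{lem}

\begin{proof}
We may assume that $U\subseteq\{\|x\|<R\}$. Let $w(x):=\prod_{z\in Z}\|x-z\|^2$. By Theorem \ref{thm:known}$(ii)$, $w^N\le L|q|$ on $K$. By the Weierstrass theorem there is a polynomial $p$ with $|p|\le1/2$ on $K$ and $p\ge2$ on $\{\|x\|\le4R\}\setminus U$. Put $\psi:=p^2+\|x\|^2/(2R)^2$. Then $\psi\le1/2$ on $K$. Outside $U$ we have $\psi\ge4$, the function $|q|$ is bounded by a fixed power of $\psi$, and $w$ is bounded away from zero. So, for large $k$, the polynomial $\tilde q:=q+w^N\psi^k$ is positive outside $U$ and at most $q/2$ on $K$. The added term is non-negative and vanishes on $Z$, and hence so does its gradient.
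\end{proof}

We now introduce the combinatorial quantities which govern the problem.

\begin{defi} \textbf{(Colouring of Marked Sets).} Let $\cB$ be a family of non-empty subsets of $[m]$. A \emph{marked set} is a pair $(I,i)$ with $i\in I\in\cB$. Two marked sets $(I,i)$ and $(J,l)$ \emph{conflict} if $i\ne l$ and one of $I,J$ contains the other. A \emph{colouring} of $\cB$ assigns colours to the marked sets so that conflicting ones get different colours. The least possible number of colours is denoted by $\chi(\cB)$.
\end{defi}

\begin{defi} \textbf{(Private Elements).} Given sets $S_1,\ldots,S_m$ and $i\in I\subseteq[m]$, an element of $S_i\setminus\bigcup_{l\in I\setminus\{i\}}S_l$ is called \emph{private for $i$ in $I$}. For $m\ge n$, let $\kappa(n,m)$ be the least $s$ for which there are $S_1,\ldots,S_m\subseteq[s]$ such that each member of each $n$-element set $I\subseteq[m]$ has a private element in $I$.
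\end{defi}

The \emph{rank} of $i$ in $I$ is the number of $l\in I$ with $l\le i$.

\begin{lem}\label{lem:col}
Suppose that all sets in $\cB$ have at most $r$ elements.

\noindent$(i)$ The map $(I,i)\mapsto(|I|,\text{\rm rank of $i$ in $I$})$ is a colouring with at most $r(r+1)/2$ colours.

\noindent$(ii)$ $\chi(\cB)\le14\,r\ln(2m)$.

\noindent$(iii)$ For $m\ge n$ one has $\log_2\binom m{n-1}\le\kappa(n,m)\le\lceil e\,n^2\ln m\rceil$.
\end{lem}

\begin{proof}
$(i)$ Nested sets of the same size are equal, and the rank then determines the mark.

$(ii)$ Fix $k\ge1$ and put $s_k:=\lceil2ek\ln(2m)\rceil$. Place each $j\in[s_k]$ in each $S_i$ independently with probability $1/k$. Let $I'\subseteq I\subseteq[m]$ with $|I|\le k$ and $|I'|>k/2$. A given $j$ is private in $I$ for some member of $I'$ with probability $|I'|\,k^{-1}(1-1/k)^{|I|-1}>1/(2e)$. So the probability that no $j$ has this property is less than $e^{-s_k/(2e)}\le(2m)^{-k}$. There are at most $(2m)^k$ such pairs $(I,I')$. Hence the sets $S_i$ can be chosen so that, whenever $|I|\le k$, the set $R_k(I)$ of members without a private element in $I$ has at most $\lfloor k/2\rfloor$ elements. Note that $I\subseteq J$ implies $R_k(I)\subseteq R_k(J)$.

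Let $k_u:=\lfloor r/2^u\rfloor$. For $I\in\cB$ put $I_0:=I$ and $I_{u+1}:=R_{k_u}(I_u)$ as long as $k_u\ge1$. Then $|I_u|\le k_u$, so each $i\in I$ lies in some $I_u\setminus I_{u+1}$. Give $(I,i)$ the colour $(u,j)$, where $j$ is private for $i$ in $I_u$ with respect to the sets chosen for $k_u$. Suppose that $I\subseteq J$ and that $(J,l)$ has the same colour. Then $i\in J_u$, $j\in S_i$, and $j$ is private for $l$ in $J_u$, so $l=i$. The number of colours is at most $\sum_us_{k_u}\le2r(2e\ln(2m)+1)\le14r\ln(2m)$.

$(iii)$ For a family as in the definition of $\kappa(n,m)$, the unions $\bigcup_{i\in I}S_i$ with $|I|=n-1$ are pairwise distinct. This gives the lower bound. For the upper bound, choose $S_i\subseteq[s]$ at random as above, with probability $1/n$. There are at most $m^n$ pairs $(I,i)$ with $i\in I$ and $|I|=n$, and each lacks a private element with probability less than $e^{-s/(en)}$.
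\end{proof}

\begin{rem}\label{rem:credit}
The ideas in Lemma \ref{lem:col} are known. Naming by size and rank is a standard rule in the renaming problem of distributed computing; see \cite{ABDPR} for the problem and \cite{MA} for a name space of size $r(r+1)/2$. Part $(ii)$ uses the selectors of group testing \cite{DGV}. Part $(iii)$ contains the standard estimates for superimposed codes, also called cover-free families \cite{KS,EFF}.
\end{rem}

\begin{lem}\label{lem:ramsey}
For all $b,t\ge1$ there is $N_0$ with the following property. Let $B_1,\ldots,B_N$ be disjoint $b$-element sets with $N\ge N_0$. If $\cB$ contains every union of $k$ of these sets for $1\le k\le t$, then $\chi(\cB)\ge b\,t(t+1)/2$.
\end{lem}

\begin{proof}
Suppose that there is a colouring with fewer colours. Number the elements of each block from $1$ to $b$. For $E=\{a_1<\cdots<a_k\}\subseteq[N]$ with $k\le t$, let the \emph{pattern} of $E$ be the $k\times b$ array whose entry $(u,v)$ is the colour of $\bigcup_{a\in E}B_a$ marked at the $v$th element of $B_{a_u}$. The number of possible patterns is bounded in terms of $b$ and $t$. Apply Ramsey's theorem successively for $k=1,\ldots,t$. If $N$ is large, we obtain a $t$-element set $H\subseteq[N]$ such that, for each $k$, all $k$-element subsets of $H$ have the same pattern $(c_{k,u,v})_{u,v}$.

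Let $(k,u,v)\ne(k',u',v')$ with $k\le k'$, and take $E'\subseteq H$ with $|E'|=k'$. If $k=k'$, then $c_{k,u,v}$ and $c_{k',u',v'}$ are the colours of one set with two different marks, so they differ. If $k<k'$, consider the set of the first $k$ elements of $E'$ and the set of its last $k$ elements. Their $u$th elements are different. So the $u$th element of one of them, say $E$, is not the $u'$th element of $E'$. The corresponding marked sets conflict, and again $c_{k,u,v}\ne c_{k',u',v'}$. We have found $b(1+\cdots+t)$ different colours, a contradiction.
\end{proof}

\section{Short Descriptions of the Constraint Set $K$}

In this section we construct short systems equivalent to a given one. No convexity is assumed. We begin with smooth constraints.

\begin{thm}\label{thm:smooth}
Let $g$ be a system of $C^p$ functions, $1\le p\le\infty$, and let $s\ge1$ be an integer such that
\begin{equation}\label{eq:dim}
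|I|\le s\quad\text{and}\quad\cH^{s-|I|+1}(G_I)=0\qquad\text{for all }I\in\cA .
\end{equation}
Then $g$ is equivalent to a system $q$ of $s$ functions of class $C^p$, which satisfies RCQ or EB whenever $g$ does. One can always take $s=n+r(g)$. Under LICQ one can take $s=n$, and for a polytope one can take $s=r(g)$.
\end{thm}

\begin{proof}
We first check (\ref{eq:dim}) in the three cases. The first is clear, since $\cH^{n+1}(\R^n)=0$. Under LICQ, $G_I$ is a $C^1$ manifold of dimension $n-|I|$. For a polytope, each step down a chain of faces enlarges the active set, so $|I|+\dim G_I\le r(g)$.

\emph{Step 1: generic spheres.} Call a countable indexed family of spheres \emph{generic} if
\[
\cH^{s-|I|+1-k}(G_I\cap\Sigma_1\cap\cdots\cap\Sigma_k)=0
\]
for all $I\in\cA$, all $0\le k\le s-|I|+1$ and all members $\Sigma_1,\ldots,\Sigma_k$ with distinct indices. The case $k=s-|I|+1$ shows that a point of $G_I$ lies on at most $s-|I|$ members. The empty family is generic by (\ref{eq:dim}). By Theorem \ref{thm:known}$(iv)$, a generic family stays generic when we add a sphere with a prescribed centre and almost any radius. An increasing countable union of generic families is generic.

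\emph{Step 2: a covering.} We construct closed sets $A_{ij}$, $i\in[m]$, $j\in[s]$, with
\begin{equation}\label{eq:cover}
\bigcup_{j=1}^sA_{ij}=F_i,\qquad A_{ij}\cap A_{lj}=\emptyset\quad(i\ne l).
\end{equation}
Suppose that the sets $A_{lj}$ with $l<i$ have been constructed, together with a generic family $\mathcal S$, so that for all $x\in K$
\begin{equation}\label{eq:count}
\big|\{(l,j):l<i,\ x\in A_{lj}\}\big|\le\big|\{l\in I(x):l<i\}\big|+\big|\{\Sigma\in\mathcal S:x\in\Sigma\}\big|.
\end{equation}
For $i=1$ we start with the empty family. If $x\in F_i$, the right-hand side of (\ref{eq:count}) is at most $(|I(x)|-1)+(s-|I(x)|)=s-1$. Hence there are $j\in[s]$ and $\delta_x\in(0,1]$ such that the closed ball with centre $x$ and radius $2\delta_x$ misses the closed set $E_j:=\bigcup_{l<i}A_{lj}$.

Cover each compact set $F_i\cap\{k\le\|x\|\le k+1\}$, $k=0,1,\ldots$, by finitely many open balls with centres $x$ in that set and radii $\delta_x$. Enlarge the radii one after another, each by a factor less than $2$, so that $\mathcal S$ stays generic when the boundary spheres are added to it. We obtain a locally finite cover of $F_i$ by open balls $B_1,B_2,\ldots$ such that each closed ball $\overline{B_\alpha}$ misses some $E_{j(\alpha)}$. Put
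\[
D_\alpha:=(F_i\cap\overline{B_\alpha})\setminus\bigcup_{\beta<\alpha}B_\beta,\qquad A_{ij}:=\bigcup_{j(\alpha)=j}D_\alpha .
\]
The sets $A_{ij}$ are closed, they cover $F_i$, and $A_{ij}\cap E_j=\emptyset$. If $x\in D_\alpha\cap D_{\alpha'}$ with $\alpha<\alpha'$, then $x$ lies on the boundary of $B_\alpha$. So the number of sets $D_\alpha$ containing $x$ exceeds the number of new spheres through $x$ by at most one. Thus (\ref{eq:count}) holds for $i+1$, and (\ref{eq:cover}) follows by induction.

\emph{Step 3: the new constraints.} For each $j$ choose $C^\infty$ functions $\varphi_{1j},\ldots,\varphi_{mj}:\R^n\to[0,1]$ with disjoint supports such that $\varphi_{ij}=1$ near $A_{ij}$. Put
\[
f_j:=\sum_i\varphi_{ij}g_i-\Big(1-\sum_i\varphi_{ij}\Big).
\]
By Lemma \ref{lem:weights}, $f_j\le0$ on $K$, and at each zero $x\in K$ of $f_j$ we have $\nabla f_j(x)=\nabla g_i(x)$ for some $i\in I(x)$. Conversely, by (\ref{eq:cover}), every $x\in K$ has an open neighbourhood on which each $g_i$ with $i\in I(x)$ coincides with some $f_j$, while the other $g_i$ are negative. On the union $U$ of these neighbourhoods, $\max_j(f_j)_+\ge\max_i(g_i)_+$.

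Choose a $C^\infty$ function $\zeta:\R^n\to[0,1]$ which is $0$ near $K$ and $1$ outside $U$. Then the functions $q_j:=(1-\zeta)f_j+\zeta$ define $K$. At every point of $K$ the systems $q$ and $g$ have the same set of active gradients. So they are equivalent, and RCQ is preserved. The inequality on $U$ shows that EB is preserved.
\end{proof}

A polynomial cannot be switched off along part of a facet, so the polynomial case needs a different construction.

\begin{thm}\label{thm:poly}
Let $g$ be a polynomial system with compact $K$. Let $\cB$ be the family of all non-empty subsets of active sets; for a polytope one may also take $\cB=\cA$. Suppose that $\cB$ has a colouring with $s$ colours. Then $g$ is equivalent to a system of $s+1$ polynomials. If there is a non-empty colour class such that $F_I$ is finite for all $(I,i)$ in it, then $s$ polynomials suffice.
\end{thm}

\begin{proof}
For a marked set $\sigma=(I,i)$ write $i(\sigma):=i$ and $\rho_\sigma:=\sum_{l\in I}g_l^2$. For a non-empty colour class $\Gamma$ with $\nu$ members, put $\pi:=\prod_{\tau\in\Gamma}\rho_\tau$ and
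\[
a:=\sum_{\sigma\in\Gamma}g_{i(\sigma)}\prod_{\substack{\tau\in\Gamma\\ \tau\ne\sigma}}\rho_\tau,\qquad
b:=\sum_{\sigma\in\Gamma}g_{i(\sigma)}\prod_{\substack{\tau\in\Gamma\\ i(\tau)\ne i(\sigma)}}\rho_\tau^{\,\nu},\qquad
q_\Gamma:=a+b-\pi^\nu .
\]
The term $b$ supplies the gradients, the term $a$ gives the correct sign just outside $K$, and the last term limits the zero set.

\emph{Step 1: the multiplier cones.} Collecting terms, we have $q_\Gamma=\sum_lw_lg_l-\pi^\nu$ with non-negative polynomials $w_l$. By Lemma \ref{lem:weights}, $q_\Gamma\le0$ on $K$, and every zero $x\in K$ of $q_\Gamma$ satisfies
\begin{equation}\label{eq:zeros}
\nabla q_\Gamma(x)\in M_g(x),\qquad x\in\bigcup_{(I,i)\in\Gamma}F_I .
\end{equation}

Conversely, let $x\in K$ and $i\in I(x)$, and let $\Gamma$ be the class of $\sigma:=(I(x),i)$. The polynomial $\rho_\sigma$ vanishes at $x$, and it divides $\pi$ and all $w_l$ with $l\ne i$. Hence $q_\Gamma(x)=0$ and $\nabla q_\Gamma(x)=w_i(x)\nabla g_i(x)$. If $\tau=(J,l)\in\Gamma$ and $l\ne i$, then $J\not\subseteq I(x)$, because $\tau$ does not conflict with $\sigma$. So $\rho_\tau(x)>0$, and the summand of $b$ indexed by $\sigma$ shows that $w_i(x)>0$. Therefore the gradients of those $q_\Gamma$ which vanish at $x$ generate exactly $M_g(x)$.

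\emph{Step 2: the set near $K$.} We claim that there is an open $U\supset K$ such that at each point of $U\setminus K$ some $q_\Gamma$ is positive. Otherwise there are points $x_k\notin K$ with $x_k\to\bar x\in K$ and $q_\Gamma(x_k)\le0$ for all $\Gamma$. Passing to a subsequence, we may assume that
\[
t_k:=\max_lg_l(x_k)=g_i(x_k)
\]
for a fixed $i$, and that each ratio $|g_l(x_k)|/t_k$ has a limit in $[0,\infty]$. Note that $t_k>0$ and $t_k\to0$. Let $J$ be the set of all $l$ for which the limit is finite. Then $i\in J\subseteq I(\bar x)$.

We check that $J\in\cB$. This needs proof only for a polytope with $\cB=\cA$. In that case $F_J$ is a non-empty face, and $d(x_k,F_J)=O(t_k)$ by Theorem \ref{thm:known}$(iii)$. Thus every $g_l$ vanishing on $F_J$ satisfies $g_l(x_k)=O(t_k)$, that is, $l\in J$. So $J$ is the active set at the relative interior points of $F_J$.

Let $\Gamma$ be the class of $\sigma:=(J,i)$, and evaluate all functions at $x_k$. We have $\rho_\sigma\le Lt_k^2$ for some $L>0$. Let $\tau=(I,l)\in\Gamma$. If $l=i$, then $g_l=t_k>0$ and $\rho_\tau\ge t_k^2$. If $l\ne i$, then $I\not\subseteq J$, so $\rho_\tau/t_k^2\to\infty$ and
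\[
|g_l|/\rho_\tau\le\rho_\tau^{-1/2}=o(1/t_k).
\]
Hence, for large $k$,
\[
a=\pi\sum_{\tau\in\Gamma}\frac{g_{i(\tau)}}{\rho_\tau}\ge t_k^{2\nu}\cdot\frac1{2Lt_k}.
\]
The summands of $b$ with mark $i$ are non-negative. All other summands of $b$, and $\pi^\nu$, contain the factor $\rho_\sigma^{\,\nu}$ and are therefore $O(t_k^{2\nu})$. So $q_\Gamma(x_k)>0$ for large $k$. This contradiction proves the claim.

\emph{Step 3: the set away from $K$.} By Lemma \ref{lem:loc} we can add one polynomial which is negative on $K$ and positive outside $U$. The resulting system is equivalent to $g$. If all $F_I$ are finite for some class $\Gamma$, then $q_\Gamma$ has finitely many zeros in $K$ by (\ref{eq:zeros}). In that case we add nothing, and replace $q_\Gamma$ by the polynomial $\tilde q_\Gamma$ of Lemma \ref{lem:loc}.
\end{proof}

\begin{cor}\label{cor:upper}
$(i)$ A polynomial system with compact $K$ which satisfies LICQ is equivalent to a system of at most $n(n+1)/2$ polynomials.

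\noindent$(ii)$ A polytope with at most $r$ facets through each vertex is defined by at most $nr-n(n-1)/2$ polynomials satisfying ACQ.
\end{cor}

\begin{proof}
$(i)$ We have $r(g)\le n$. Use the colouring of Lemma \ref{lem:col}$(i)$. If $r(g)<n$, Theorem \ref{thm:poly} gives at most $n(n-1)/2+1$ polynomials. If $r(g)=n$, the colour $(n,1)$ occurs. For $|I|=n$ the set $F_I$ is compact and discrete, hence finite, so no additional polynomial is needed.

$(ii)$ For $I\in\cA$, colour $(I,i)$ by $\dim F_I$ and the rank of $i$ in $I$. This is a colouring, since nested faces of the same dimension are equal. A face of dimension $d$ lies in at most $r-d$ facets, so there are at most $\sum_{d=0}^{n-1}(r-d)$ colours. The colour $(0,1)$ is used only at vertices.
\end{proof}

With a larger constant, all assumptions on the polynomial system can be dropped.

\begin{thm}\label{thm:general}
Every polynomial system $g$ in $\R^n$ is equivalent to a system of at most $n\,r(g)+n(n+1)/2$ polynomials.
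\end{thm}

\begin{proof}
We may assume that no $g_i$ is the zero polynomial. Define real algebraic sets $X_0:=\R^n\supseteq X_1\supseteq\cdots$ as follows. For an irreducible component $W$ of $X_k$, let $I_W$ be the set of all $i$ such that $g_i$ vanishes identically on $W$. Let $X_{k+1}$ be the union of the intersections of pairs of distinct components of $X_k$ and of all sets $W\cap\{g_i=0\}$ with $i\notin I_W$. The dimension drops at each step, so $X_{n+1}=\emptyset$.

For each component $W$ of $X_k$ choose a polynomial $h_W$ whose real zero set is the union of the other components. For $1\le k\le n$ and $1\le u\le r(g)$ put
\[
q_{k,u}:=\sum_Wh_W^2\,g_{i(W,u)} .
\]
Here $W$ runs over the components of $X_k$ with $|I_W|\ge u$, and $i(W,u)$ is the element of rank $u$ in $I_W$. By Lemma \ref{lem:weights}, $q_{k,u}\le0$ on $K$, and its gradient at a zero $x\in K$ lies in $M_g(x)$.

Conversely, let $x\in K$ and $i\in I(x)$. Then $x\in X_k\setminus X_{k+1}$ for some $1\le k\le n$. So $x$ lies on exactly one component $W$ of $X_k$, and $I(x)=I_W$. If $u$ is the rank of $i$ in $I_W$, then $q_{k,u}(x)=0$ and $\nabla q_{k,u}(x)=h_W(x)^2\nabla g_i(x)$, with $h_W(x)\ne0$.

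Finally, add the cubes of $n(n+1)/2$ polynomials defining $K$, given by Theorem \ref{thm:known}$(i)$. The resulting system defines $K$. The cubes have zero gradient wherever they vanish, so they do not change the multiplier cones.
\end{proof}

\begin{rem}
The multipliers can also be supplied by a closed formula. Let $Q_{\alpha\beta}$ be the coefficient of $u^\alpha v^\beta$ in
\[
\sum_{i=1}^mg_i\prod_{l<i}(u+g_l^2)\prod_{l>i}(v+g_l^2).
\]
Then $Q_{\alpha\beta}$ is the sum of the products $g_i\prod_{l\notin I}g_l^2$ over all $I$ with $|I|=\alpha+\beta+1$, where $i$ has rank $\alpha+1$ in $I$. At a point $x\in K$ with $|I(x)|=\alpha+\beta+1$, all terms with $I\ne I(x)$ vanish to second order. By Lemma \ref{lem:weights}, the $r(g)(r(g)+1)/2$ polynomials $Q_{\alpha\beta}$ with $\alpha+\beta<r(g)$ may therefore replace the $q_{k,u}$ in the last proof.
\end{rem}

An error bound can be retained at a logarithmic cost.

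\begin{thm}\label{thm:eb}
Let $g$ be a system of $m\ge n$ polynomials which satisfies LICQ, with compact $K$. Then $K$ is defined by $\kappa(n,m)+1$ polynomials satisfying EB.
\end{thm}

\begin{proof}
Take $S_1,\ldots,S_m$ as in the definition of $\kappa(n,m)$, and put
\[
q_j:=-\prod_{i:\,j\in S_i}(-g_i),\qquad j=1,\ldots,\kappa(n,m).
\]
Then $q_j\le0$ on $K$. Let $x\in K$ and $i\in I(x)$. Since $|I(x)|\le n$, some $j$ is private for $i$ in $I(x)$. For this $j$, the polynomial $q_j$ is $g_i$ times a polynomial which is positive at $x$. Hence $\max_j(q_j)_+\ge c\max_i(g_i)_+$ near $x$, for some $c>0$. So the $q_j$ define $K$ within an open set $U\supset K$, and they inherit the error bound of $g$. It remains to add one polynomial from Lemma \ref{lem:loc}.
\end{proof}

\section{Lower Bounds for the Number of Constraints}

In this section we show that the constructions above cannot be improved. We first build the extremal convex bodies.

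\begin{lem}\label{lem:body}
For every $m\ge n$ there is a system $g$ of $m$ strongly convex polynomials which satisfies LICQ and has the following properties.

\noindent$(i)$ $\cA$ consists of all non-empty subsets of $[m]$ with at most $n$ elements, and $G_J\subseteq\overline{G_I}$ whenever $I\subseteq J$.

\noindent$(ii)$ For $1\le|I|<n$ the variety $V_I$ is irreducible, and every non-empty relatively open subset of $G_I$ is Zariski dense in it.
\end{lem}

\begin{proof}
Choose distinct unit vectors $z_J$, one for each $n$-element set $J\subseteq[m]$. For each $J$ choose $n$ affinely independent vectors $v_{J,i}$, $i\in J$, orthogonal to $z_J$. By Hermite interpolation there are polynomials $p_1,\ldots,p_m$ with
\[
p_i(z_J)=0,\quad\nabla p_i(z_J)=v_{J,i}\quad(i\in J),\qquad p_i(z_J)=-1\quad(i\notin J).
\]
Let $2D\ge2$ bound their degrees, and put $h(x):=\|x\|^2+\|x\|^{2D}-2$. The Hessian of $h$ is at least $2(1+\|x\|^{2D-2})$ times the identity. So every polynomial of degree at most $2D$ with coefficients close to those of $h$ is strongly convex.

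In particular, $g_i:=h+\varepsilon p_i$ is strongly convex for small $\varepsilon>0$. For this system, $z_J$ is feasible with active set $J$, and the active gradients $(2+2D)z_J+\varepsilon v_{J,i}$ are linearly independent. By the inverse function theorem, every $n$-element set remains an active set after any small change of the coefficients. A non-empty open set of real coefficient vectors meets every non-empty complex Zariski open set. Hence we can make such a change so that the conclusion of Theorem \ref{thm:known}$(v)$ holds. In particular, LICQ holds.

Near any point of $K$ the active $g_i$ are part of a local coordinate system, which gives $(i)$. A non-empty relatively open subset of $G_I$ is a submanifold of $\R^n$ of dimension $n-|I|$. Its Zariski closure has at least this dimension and lies in the irreducible variety $V_I$ of dimension $n-|I|$. This gives $(ii)$.
\end{proof}

The set $K$ of Lemma \ref{lem:body} is compact and convex, with non-empty interior. We now prove a converse of Theorem \ref{thm:poly}.

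\begin{thm}\label{thm:lower}
Let $K$ be a polytope or a body from Lemma \ref{lem:body}. If $K$ is defined by polynomials $q_1,\ldots,q_s$ satisfying ACQ, then $s\ge\chi(\cA)$.
\end{thm}

\begin{proof}
For $I\in\cA$ let $X_I:=G_I$ if $G_I$ is infinite, and otherwise let $X_I$ consist of one point of $G_I$. Let $Z_I\subseteq\mathbb C^n$ be the Zariski closure of $X_I$. For a polytope, $Z_I$ is the complex affine hull of the face $F_I$. For the bodies of Lemma \ref{lem:body}, it is $V_I$ if $|I|<n$ and a point if $|I|=n$. In both cases $Z_I$ is irreducible, and
\begin{equation}\label{eq:nested}
X_J\subseteq Z_I\qquad\text{whenever }I\subseteq J .
\end{equation}
Moreover, at each $x\in X_I$ the vectors $\nabla g_i(x)$, $i\in I$, are pairwise linearly independent, and each spans an extreme ray of $M_g(x)$.

Fix a marked set $(I,i)$. By Lemma \ref{lem:pp}$(i)$ we have $M_q=M_g$, and an extreme ray of a finitely generated cone is spanned by one of the generators. So for each $x\in X_I$ there is $j\in[s]$ such that
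\begin{equation}\label{eq:serve}
q_j(x)=0\quad\text{and}\quad\nabla q_j(x)\text{ is a positive multiple of }\nabla g_i(x).
\end{equation}
Since $Z_I$ is irreducible, there is one index $j=:c(I,i)$ for which (\ref{eq:serve}) holds on a subset of $X_I$ that is Zariski dense in $Z_I$. Then $q_j$ and all $2\times2$ minors of the matrix $(\nabla q_j,\nabla g_i)$ vanish on $Z_I$.

Suppose that $I\subseteq J$, $i\ne l$ and $c(I,i)=c(J,l)=j$. At some $x\in X_J$ the vector $\nabla q_j(x)$ is a positive multiple of $\nabla g_l(x)$. By (\ref{eq:nested}) it is also a multiple of $\nabla g_i(x)$. This contradicts the linear independence of $\nabla g_i(x)$ and $\nabla g_l(x)$. Hence $c$ is a colouring of $\cA$.
\end{proof}

Theorems \ref{thm:poly} and \ref{thm:lower} settle the problem for each individual polytope, up to one constraint.

\begin{cor}\label{cor:polytope}
For every polytope, the least number of polynomials which define it and satisfy ACQ is $\chi(\cA)$ or $\chi(\cA)+1$. The least number of $C^\infty$ functions with these properties is $r(g)$, the largest number of facets through a vertex.
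\end{cor}

\begin{proof}
Only the second statement remains to be proved. Theorem \ref{thm:smooth} gives $r(g)$ functions. Fewer cannot suffice, since some cone $M_g(x)$ has $r(g)$ extreme rays.
\end{proof}

The stronger qualifications force the number of polynomials to grow with $m$.

\begin{thm}\label{thm:strong}
Let the body $K$ of Lemma \ref{lem:body} be defined by polynomials $q_1,\ldots,q_s$.

\noindent$(i)$ If $q$ satisfies RCQ, then $s\ge m$.

\noindent$(ii)$ If $q$ satisfies EB, then $s\ge\kappa(n,m)$.
\end{thm}

\begin{proof}
Let $S_i$ be the set of all $j$ such that $q_j$ vanishes on $V_{\{i\}}$. If $j\notin S_i$, the zeros of $q_j$ are nowhere dense in $G_i$, by Lemma \ref{lem:body}$(ii)$. So the set $Y_i$ of those $y\in G_i$ at which the active set of $q$ equals $S_i$ is dense in $G_i$. The points of $Y_i$ lie on the boundary of $K$, and hence $S_i\ne\emptyset$.

Let $|J|=n$ and $z\in G_J$. If $i\in J$ and $j\in S_i$, then $q_j$ vanishes on the hypersurface $\{g_i=0\}$, so $\nabla q_j(z)$ is a multiple of $\nabla g_i(z)$. Consequently, for distinct $i,l\in J$,
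\begin{equation}\label{eq:dead}
j\in S_i\cap S_l\quad\Longrightarrow\quad q_j(z)=0\ \text{ and }\ \nabla q_j(z)=0 .
\end{equation}

$(i)$ Under RCQ no active gradient vanishes. Any two indices lie in some $J$, so by (\ref{eq:dead}) the non-empty sets $S_1,\ldots,S_m$ are disjoint.

$(ii)$ Let $L$ be the constant of the error bound at $z$, and let $i\in J$. Take $y\in Y_i$ close to $z$ and put $v:=\nabla g_i(y)/\|\nabla g_i(y)\|$. Since $K$ is convex, $d(y+tv,K)=t$ for $t>0$. Apply the error bound at $y+tv$, divide by $t$ and let $t\to0$. This gives $\max_{j\in S_i}\|\nabla q_j(y)\|\ge1/L$. Letting $y\to z$, we find $j\in S_i$ with $\nabla q_j(z)\ne0$. By (\ref{eq:dead}), this $j$ is private for $i$ in $J$. Hence $s\ge\kappa(n,m)$.
\end{proof}

Both values in Corollary \ref{cor:polytope} occur, already in the plane.

\begin{ex}
Let $K$ be a polygon. By Corollaries \ref{cor:upper} and \ref{cor:polytope}, it is defined by three polynomials satisfying ACQ, and by two smooth functions satisfying ACQ. Consider a colouring of $\cA$ with two colours and adjacent edges $i,l$. The marked sets $(\{i\},i)$, $(\{i,l\},l)$, $(\{i,l\},i)$, $(\{l\},l)$ conflict consecutively, so the colours of the edges alternate. Thus $\chi(\cA)=3$ if the number of edges is odd, and exactly $\chi(\cA)$ polynomials are needed.

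For a hexagon, colouring by the parity of the mark gives $\chi(\cA)=2$. Suppose that two opposite edges are not parallel and that two polynomials suffice. By the proof of Theorem \ref{thm:lower}, one of them vanishes on the line through the first edge and the other on the line through the second. Both then vanish where these lines meet, which is a point outside $K$. So this hexagon needs $\chi(\cA)+1$ polynomials.
\end{ex}

In the remaining examples $K$ is the polar of a polytope $Q$ with respect to an interior point. The active sets of $K$ are then the vertex sets of the non-empty proper faces of $Q$. We write $v_k:=(k,k^2,\ldots,k^n)$. Recall that any $n+1$ of these points are affinely independent, and that any set of at most $n/2$ vertices of the cyclic polytope $\operatorname{co}\{v_1,\ldots,v_m\}$ is the vertex set of a face \cite{Zi}.

The next example shows that the new constraints cannot in general be convex, even if they are only required to be differentiable.

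\begin{ex}\label{ex:convex}
Let $m>n\ge4$ and $Q=\operatorname{co}\{v_1,\ldots,v_m\}$. Then $K$ is a simple polytope with $m$ facets, any two of which meet. Let $K$ be defined by convex $C^1$ functions $q_1,\ldots,q_s$ satisfying ACQ. For each $i$ pick $y\in G_i$ and $j=j(i)$ with $q_j(y)=0$ and $\nabla q_j(y)=c\nabla g_i$, $c>0$. By convexity $q_j\ge c\,g_i$ on $\R^n$. Equality holds on $F_i$, because $q_j\le0$ there. Hence $\nabla q_j=c\nabla g_i$ on all of $F_i$. Facets which meet have non-parallel normals, so the map $i\mapsto j(i)$ is injective, and $s\ge m$.
\end{ex}

Finally, the bounds in Corollary \ref{cor:upper}$(ii)$ and Theorem \ref{thm:general} have the right order.

\begin{ex}\label{ex:cyclic}
$(a)$ Let $Q=\operatorname{co}\{v_1,\ldots,v_{2N}\}$ with $N$ large, and let $t:=\lfloor n/2\rfloor$. For $E\subseteq[N]$ with $1\le|E|\le t$, the polynomial $\prod_{a\in E}(k-2a+1)(k-2a)$ in $k$ has degree at most $n$ and is non-negative on the integers. So every union of at most $t$ of the pairs $\{2a-1,2a\}$ is an active set of the simple polytope $K$. By Lemma \ref{lem:ramsey} with $b=2$ and Theorem \ref{thm:lower}, a polynomial description of $K$ satisfying ACQ has at least $t(t+1)\ge\lfloor n^2/4\rfloor$ members.

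$(b)$ Let $n\ge6$, $r\ge3n$, $t:=\lfloor n/6\rfloor$ and $b:=\lfloor r/n\rfloor$, and let $N$ be large. In each triangle $\operatorname{co}\{v_{3a-2},v_{3a-1},v_{3a}\}$, $a\in[N]$, choose a convex $b$-gon so close to $v_{3a}$ that no hyperplane meets more than $n$ of these polygons. Let $Q$ be the convex hull of the polygons. Each facet of $Q$ has at most $nb\le r$ vertices, so $r(g)\le r$.

Any $k\le t$ of the triangles span a face of $\operatorname{co}\{v_1,\ldots,v_{3N}\}$ which misses the other triangles. Hence each polygon is a face of $Q$, and the vertices of any $k\le t$ polygons form an active set of $K$. By Lemma \ref{lem:ramsey} and Theorem \ref{thm:lower}, the number of polynomials needed is at least
\[
b\,\frac{t(t+1)}2\ge\frac{3r}{4n}\cdot\frac{n^2}{144}=\frac{nr}{192}.
\]
For $n\le r<3n$ the same bound follows from $(a)$. Together with Theorem \ref{thm:general}, this shows that for $r\ge n\ge6$ the worst case size of a shortest polynomial system equivalent to a polynomial system with $r(g)\le r$ lies between $nr/192$ and $2nr$.
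\end{ex}

\section{The Number of Multipliers in Constrained Best Approximation}

We can now state the main result. For $m\ge n\ge2$, let $\mathcal K(n,m)$ be the class of all compact subsets of $\R^n$ defined by $m$ polynomials satisfying LICQ.

\begin{thm}\label{thm:main}
Fix a class of functions and a constraint qualification. Let $s$ be the least number such that every $K\in\mathcal K(n,m)$ is defined by at most $s$ functions of this class satisfying this qualification.

\noindent$(i)$ For polynomials and ACQ, one has $s\le\min\{n(n+1)/2,\ 1+14n\ln(2m)\}$. There is $m_0(n)$ such that
\[
s=\frac{n(n+1)}2\qquad\text{for all }m\ge m_0(n).
\]
$(ii)$ For polynomials and EB, one has $\kappa(n,m)\le s\le\kappa(n,m)+1$. For fixed $n$, this is of order $\log m$.

\noindent$(iii)$ For polynomials and RCQ, one has $s=m$.

\noindent$(iv)$ For $C^\infty$ functions and any of ACQ, EB and RCQ, one has $s=n$.

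\noindent All lower bounds hold for a single convex body defined by $m$ strongly convex polynomials.
\end{thm}

\begin{proof}
The upper bounds in $(i)$ follow from Corollary \ref{cor:upper}$(i)$, and from Theorem \ref{thm:poly} with Lemma \ref{lem:col}$(ii)$. Those in $(ii)$ and $(iv)$ are Theorems \ref{thm:eb} and \ref{thm:smooth}. In $(iii)$ one keeps the given system.

For the lower bounds take the body of Lemma \ref{lem:body}. Lemma \ref{lem:ramsey} with $b=1$ and $t=n$ gives $\chi(\cA)\ge n(n+1)/2$ for large $m$, so $(i)$ follows from Theorem \ref{thm:lower}. Parts $(ii)$ and $(iii)$ follow from Theorem \ref{thm:strong} and Lemma \ref{lem:col}$(iii)$. For $(iv)$, note that $M_g(z)$ has dimension $n$ when $|I(z)|=n$, so it cannot be generated by fewer than $n$ vectors.
\end{proof}

For best approximation this has the following consequence.

\begin{thm}\label{thm:approx}
Let $g$ be a system of any number of polynomials which satisfies LICQ, with compact $K$, and let $s=n(n+1)/2$. Then $K$ is defined by polynomials $q_1,\ldots,q_s$ such that the following assertions are equivalent for every closed convex set $C$ for which $\tK=C\cap K$ is non-empty and convex.

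\noindent$(i)$ $(C,g)$ has the perturbation property.

\noindent$(ii)$ For all $x,\bar x\in\R^n$, one has $\bar x=P_{\tK}(x)$ if and only if there is $\lambda\in\R^s_+$ with
\[
\bar x=P_C\Big(x-\sum_{j=1}^s\lambda_j\nabla q_j(\bar x)\Big),\qquad q_j(\bar x)\le0,\quad\lambda_jq_j(\bar x)=0\quad(j\in[s]).
\]
If $K$ is convex, both are equivalent to the strong CHIP of $\{C,K\}$. The same statements hold with $s=n$ and $C^\infty$ functions $q_j$. Neither value of $s$ can be lowered, even for convex $K$ and $C=\R^n$.
\end{thm}

\begin{proof}
Take the equivalent system $q$ from Corollary \ref{cor:upper}$(i)$ or Theorem \ref{thm:smooth}, and add copies of the constant $-1$ if it has fewer than $s$ members. Either side of the equivalence in $(ii)$ forces $\bar x\in\tK$. So $(ii)$ is the perturbation property of $(C,q)$, and the equivalences follow from Lemma \ref{lem:pp}$(ii)$ and $(iii)$.

For convex $K$ and $C=\R^n$, assertion $(i)$ is true, while $(ii)$ means that $q$ satisfies ACQ. Hence the optimality of $s$ follows from Theorem \ref{thm:main}$(i)$ and $(iv)$.
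\end{proof}

\begin{rem}
The number $n(n+1)/2$ is the same as in the Br\"ocker--Scheiderer theorem, but it arises for a different reason. Every set in $\mathcal K(n,m)$ can be defined by $n$ polynomials \cite{Av,AB}. The additional $n(n-1)/2$ are needed only for the multipliers.
\end{rem}

\begin{rem}
Some questions remain open. For simple polytopes, Corollary \ref{cor:upper} and Example \ref{ex:cyclic} place the worst case number between $\lfloor n^2/4\rfloor$ and $n(n+1)/2$, and we do not know its exact value. The threshold $m_0(n)$ given by Ramsey's theorem is very large, while Theorem \ref{thm:main}$(i)$ shows only that it must be at least exponential in $n$. Finally, we have counted constraints without bounding their degrees, so the results do not by themselves give faster algorithms.
\end{rem}

\end{document}
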